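# Sparse Adversarial Linear Bandits with Noisy Feedback: A Phase Transition on $l_p$-Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits on the unit $l_p$-ball of $\mathbb R^d$. An oblivious adversary chooses losses supported on a fixed unknown set of $s\ge2$ coordinates, and each observation carries Gaussian noise of standard deviation $\sigma$. For $2\le p\le\infty$ we determine the minimax regret up to logarithmic factors, for all $d$ and $\sigma$, using an algorithm that takes $O(d)$ time per round. When $p>2$ and $\sigma<1$, the matching lower bound assumes that the horizon $T$ exceeds a power of $s$ that depends only on $p$.

For $2<p<\infty$, exact feedback allows regret $\widetilde O(s\sqrt T)$. Any noise level $\sigma\in(0,1]$ raises the minimax regret to $\widetilde\Theta(s^{1-1/p}d^{1/p}\sqrt T)$, the rate under unit noise, once $T$ exceeds a polynomial in $d$ and $1/\sigma$. This instability does not occur for $1<p\le2$ or $p=\infty$. As a special case, we obtain the minimax rate of stochastic sparse linear bandits with unit noise for every $p\ge2$, again up to logarithmic factors.

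## 1 INTRODUCTION

The regret of a linear bandit grows polynomially with the dimension $d$. Sparsity is the standard remedy: if only $s\ll d$ features matter, one hopes to pay for $s$ in place of $d$. In the stochastic model this hope is only partly met. The regret is $\widetilde O(s\sqrt T)$ on the hypercube (Lattimore et al., 2015), but the general guarantee is $\widetilde O(\sqrt{sdT})$ (Abbasi-Yadkori et al., 2012).

Jang, Tran and Cesa-Bianchi (2026) considered an adversary who changes the losses freely inside a fixed unknown support. They obtained dimension-free leading terms on the hypercube and on the Euclidean ball, and suggested that geometry matters little in the adversarial regime. They left open the adversarial rate on other $l_p$-balls and the stochastic rate between $p=2$ and $p=\infty$.

Their two regimes differ in two ways. The adversarial model has changing losses and exact feedback, while the stochastic model has constant losses and noisy feedback. Applications usually have both changing losses and noise. This leads to our question:

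*How much observation noise can a sparse adversarial bandit tolerate before the curse of dimensionality returns?*

The answer depends strongly on the geometry. The Euclidean ball and the hypercube tolerate a noise level that is independent of the horizon. On every ball between them, the tolerated level decays polynomially with $T$.

**Main contributions.** Complete proofs are in the appendix.

- For $2\le p\le\infty$ and $s\ge 2$, we give upper and lower bounds that match up to logarithmic factors for all $d$ and $\sigma$ (Theorem 2.1). If $p>2$ and $\sigma<1$, the match requires $T\ge s^{4/(2-q)}$, where $q$ is conjugate to $p$.
- For $2<p<\infty$ and long horizons, the regret has a plateau. Reducing the noise from $1$ to a negative power of $T$ gains at most logarithmic factors, although removing it gains a factor $(d/s)^{1/p}$ up to logarithms (Corollary 2.2).
- The boundary cases answer the two questions above. With exact feedback, the regret is $\widetilde O(s\sqrt T)$ for $p>2$ and $\widetilde O(\sqrt{sT})$ for each fixed $p\in(1,2]$. With constant losses, unit noise and $p\ge2$, it is $\widetilde\Theta(\min\{T,s^{1-1/p}d^{1/p}\sqrt T\})$.

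**Technical challenges.** A learner can look for new coordinates in two ways. It can *dither*, adding small random signs to a good action. This is cheap, but the fluctuating losses of the known coordinates mask the signal. It can also *probe*, switching the known coordinates off. Only the observation noise then masks the signal, but the round is wasted. The lower bound must show that no strategy improves on the better of these two methods.

For the upper bound, the exploration rate must fall when the learner is doing well. The adversary can later cancel the accumulated advantage, and coordinates missed in the meantime then become important. The algorithm must account for these coordinates without knowing where they are.

**Notations.** Let $\mathcal B_p$ be the unit $l_p$-ball of $\mathbb R^d$, and let $1/p+1/q=1$, with $1/\infty=0$. The letters $c,C$ denote positive absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(2dT)$. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds, and set
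$$D=s^{1/q}d^{1/p},\qquad \Pi(v)=T\,(v/T)^{q/(2+q)} .$$
Note that $D\ge s$.

**Related Work.** Table 1 lists the closest results. Appendix A discusses them and credits the techniques we use.

| Reference | $p$ | Losses | Noise | Regret |
|---|---|---|---|---|
| Jang et al. (2026) | $\infty$ | Adversarial | $\sigma=0$ | $\widetilde O(s\sqrt T)$ |
| Jang et al. (2026) | $2$ | Adversarial | $\sigma=0$ | $\widetilde O(\sqrt{sT})+s^{2.5}d^2$ |
| Theorem 2.1 | $2$ | Adversarial | any | $\widetilde\Theta(\sqrt{sT}+\sigma\sqrt{sdT})$ |
| Corollary 2.2 | $(2,\infty)$ | Adversarial | $\sigma\le\sigma_1$ | $\widetilde\Theta(s\sqrt T)$ |
| Corollary 2.2 | $(2,\infty)$ | Adversarial | $\sigma_2\le\sigma\le1$ | $\widetilde\Theta(D\sqrt T)$ |
| Abbasi-Yadkori et al. (2012) | $2$ | Constant | $\sigma=1$ | $\widetilde O(\sqrt{sdT})$ |
| Jang et al. (2026) | $(2,\infty)$ | Constant | $\sigma=1$ | $\widetilde O\big(s^{\frac{p^2}{p^2-1}}d^{\frac1{p+1}}T^{\frac{p+2}{2p+2}}\big)$ |
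| Corollary 4.1 | $[2,\infty]$ | Constant | $\sigma=1$ | $\widetilde\Theta(D\sqrt T)$ |

Table 1: Regret with a fixed unknown support. All rates are truncated at $T$. The second and seventh rows assume a long horizon. Corollary 2.2 defines $\sigma_1,\sigma_2$ and states its own horizon condition.

## 2 SPARSE ADVERSARIAL LINEAR BANDITS WITH NOISY FEEDBACK

The adversary fixes $\ell_1,\dots,\ell_T\in\mathcal B_q$ in advance, subject to the following condition.

**Assumption 1.** The vectors $\ell_t$ all vanish outside one set $S\subset[d]$ with $|S|\le s$.

In round $t$ the learner plays $A_t\in\mathcal B_p$ and observes $y_t=\langle\ell_t,A_t\rangle+\xi_t$. The $\xi_t$ are independent $N(0,\sigma^2)$ variables. The learner knows $p,s,d,\sigma,T$ but not $S$. Its regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\langle\ell_t,A_t\rangle-\min_{a\in\mathcal B_p}\sum_{t=1}^T\langle\ell_t,a\rangle .$$
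Let $\mathrm{Reg}^*_T$ be the infimum over learners of the worst-case regret.

**Theorem 2.1** (Minimax regret). *Let $2\le p\le\infty$, $2\le s\le d$ and $\sigma\ge0$. Put $a_2=\sqrt s$ and $a_p=s$ for $p>2$, and define*
$$\rho=\min\Big\{T,\ \ (1+\sigma)D\sqrt T,\ \ a_p\sqrt T+\Pi(\sigma^2D^2)\Big\}.$$

*(a) For every $T$, an algorithm using $O(d)$ operations per round has $\mathrm{Reg}_T\le C\rho\log^{5/2}(2dT)$ under Assumption 1.*

*(b) If $p=2$, or $\sigma\ge1$, or $T\ge s^{4/(2-q)}$, then $\mathrm{Reg}_T^*\ge c\rho/\sqrt{\log(2sT)}$.*

Apart from truncation at $T$, the rate is $\sqrt{sT}+\sigma\sqrt{sdT}$ for $p=2$ and $(1+\sigma)s\sqrt T$ for $p=\infty$. Between these endpoints there are four regimes.

**Corollary 2.2** (Phase transition). *Let $2<p<\infty$, $2\le s\le d$ and $T\ge\max\{D^2,s^{4/(2-q)}\}$. Set*
$$\sigma_1=\frac sD\Big(\frac{s^2}T\Big)^{\frac{p-2}{4p}},\qquad \sigma_2=\Big(\frac{D^2}T\Big)^{\frac{p-2}{4p}} .$$
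*Up to logarithmic factors, $\mathrm{Reg}_T^*$ equals*
$$\begin{cases}s\sqrt T & \text{if } 0\le\sigma\le\sigma_1,\\ (\sigma D)^{\frac{2p}{3p-2}}\,T^{\frac{2p-2}{3p-2}} & \text{if }\sigma_1\le\sigma\le\sigma_2,\\ D\sqrt T & \text{if }\sigma_2\le\sigma\le1,\\ \min\{T,\sigma D\sqrt T\} & \text{if }\sigma\ge1.\end{cases}$$

This follows from Theorem 2.1, because $\Pi(\sigma^2D^2)$ equals $s\sqrt T$ at $\sigma_1$ and $D\sqrt T$ at $\sigma_2$.

*Remark 1.* The third regime needs both the adversary and the noise. Take $\sigma=1/d$ and let $T$ be a large enough power of $d$. Without the noise, the regret is $\widetilde O(s\sqrt T)$. With the noise and a constant loss vector, variance-aware algorithms have regret $\widetilde O(\sigma d\sqrt T+d)=\widetilde O(\sqrt T)$ (Zhou and Gu, 2022). With both, the regret is $\widetilde\Theta(s^{1/q}d^{1/p}\sqrt T)$.

### 2.1 Exploration with Phantom Coordinates

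Algorithm 1 keeps a set $S_t$ of identified coordinates. Each coordinate has a cumulative loss estimate $\hat L_{t,i}$, a sum of squares $Q_{t,i}$ and an *energy* $G_{t,i}$. Our sampling rules make $|\hat\ell_{t,i}|$ the same for all $i\notin S_t$, so all unidentified coordinates have equal energy. Any $s-|S_t|$ of them can therefore stand in for the missing part of the support. We call these stand-ins *phantoms*.

---

**Algorithm 1** `PhaCE`: Phantom Coordinate Exploration

**Input:** a parameter $R\in[1,T/4]$ and a sampling rule.

**Initialize:** $\kappa=2\log(2dT\sqrt{1+T})$, $K=\kappa+2$, $Q_0=16R^2s^{-2/q}$ and $S_1=\varnothing$. For all $i$, set $\hat L_{1,i}=0$, $Q_{1,i}=Q_0$ and $G_{1,i}=KQ_0$.

**For** $t=1,\dots,T$:

1. If $|S_t|>s$, play $0$ from now on. Otherwise extend $S_t$ arbitrarily to a set $S_t^+$ of size $s$, and put
$$N_t=\Big(\sum_{i\in S_t^+}G_{t,i}^{q/2}\Big)^{1/q},\qquad \gamma_t=\frac R{N_t}+\frac RT .$$
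2. Put $c_{t,i}=N_t^{1-q}G_{t,i}^{q/2-1}$, $\ z_{t,i}=c_{t,i}\sqrt{G_{t,i}}\ $ and $\ u_{t,i}=-c_{t,i}\hat L_{t,i}\mathbb I\{i\in S_t\}$.
3. Use the sampling rule to play $A_t$ and compute $\hat\ell_t$.
4. Update $\hat L_{t+1,i}=\hat L_{t,i}+\hat\ell_{t,i}$, $\ Q_{t+1,i}=Q_{t,i}+\hat\ell_{t,i}^2$, and
$$G_{t+1,i}=G_{t,i}+2\hat L_{t,i}\hat\ell_{t,i}\mathbb I\{i\in S_t\}+K\hat\ell_{t,i}^2 .$$
5. Form $S_{t+1}$ by adding to $S_t$ every $i$ with $\hat L_{t+1,i}^2>\kappa Q_{t+1,i}$.

---

The sampling rules use two kinds of step. We drop the index $t$ where it is clear. The variables $\varepsilon_i,\chi_i$ are fresh independent uniform signs.

A *dither step* with parameters $(\pi,b)$ sets $\beta=(1-\gamma)/(1-\pi)$ and $x=\beta u$. It uses radii $r_i=\beta z_i+\gamma s^{-1/p}/2$ for $i\in S_t$ and $r_i=b$ for $i\notin S_t$. It draws the coordinates $A_i\in\{\pm r_i\}$ independently with means $x_i$, and sets
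$$\hat\ell_i=\frac{y\,(A_i-x_i)}{(1-\pi)(r_i^2-x_i^2)},\qquad\text{or }\hat\ell_i=0\text{ if }r_i=0 .$$

A *probe* of a set $J$, made with probability $w$, plays $A_i=d^{-1/p}\varepsilon_i\mathbb I\{i\in J\}$. With $Y=d^{1/p}y$, it sets $\hat\ell_i=Y\varepsilon_i\mathbb I\{i\in J\}/w$.

The three rules and their parameters are as follows.

- **Dither**, with $R=(1+\sigma)D\sqrt T$. Always take a dither step with $\pi=0$ and $b=(\gamma/(2d))^{1/p}$.
- **Probe**, with $R=\Pi(s^{2/q}+\sigma^2D^2)$. With probability $\gamma$, probe $[d]$. Otherwise play $u$ and set $\hat\ell=0$.
- **Hybrid**, with $R=2s\sqrt T+\Pi(\sigma^2D^2)$, available when $\sigma d^{1/p}\le1$. With probability $\gamma/4$, probe $S_t^c$. With probability $\alpha=R/(4T)$, take the test step below. Otherwise take a dither step with $\pi=\gamma/4+\alpha$ and $b=0$.

The *test step* finds coordinates whose losses fluctuate, even if they sum to zero. It plays $A_i=d^{-1/p}\varepsilon_i\frac{1+\chi_i}2\mathbb I\{i\notin S_t\}$ and sets $\hat\ell=0$. With $Y=d^{1/p}y$, it adds $\chi_iY^2$ to a counter $M_i$ for each $i\notin S_t$, and adds $Y^4$ to a counter $U$. Initially $M_i=0$ and $U=U_0:=16s^{4/p}$. Every $i$ with $M_i^2>\kappa U$ is also added to $S_{t+1}$.

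**Theorem 2.3** (Regret upper bound of `PhaCE`). *Let $2\le p\le\infty$ and suppose that Assumption 1 holds. Replace the Gaussian noise by any fixed sequence in $[-\sigma,\sigma]$. For each available rule with $R\le T/4$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le CR\log^2(2dT).$$

*Proof sketch of Theorem 2.3.* Enlarge $S$ to size $s$. With high probability no coordinate outside $S$ is ever identified, and then $N_t$ is the $l_q$-norm of $(\sqrt{G_{t,i}})_{i\in S}$. This norm dominates the norm of the estimated cumulative loss on $S$. It is also concave in the energies, because $q\le2$. Tracking $N_t-R\log N_t$ gives
$$\mathrm{Reg}_T\le \widetilde O(R)+K\,\mathbb E\sum_t\sum_{i\in S}c_{t,i}\hat\ell_{t,i}^2 .$$
A noisy coordinate increases its own energy, which lowers its weight $c_{t,i}$. Hölder's inequality turns this into a bound of $\widetilde O(R)$ on the last sum. See Appendix B.

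**Technical novelties.** The learner evaluates a potential defined on the true support without knowing that support. Identifying a coordinate does not change the potential, so the algorithm needs no restarts. Concentration is used only to exclude false discoveries.

### 2.2 Stability for $1<p<2$

**Proposition 2.4.** *Let $1<p<2$, let the noise be Gaussian, and suppose that Assumption 1 holds. An algorithm using $O(d)$ operations per round satisfies*
$$\mathrm{Reg}_T\le C\sqrt q\,(\sqrt s+\sigma D)\sqrt T\log^2(2dT).$$

The algorithm is `PhaCE` with the Probe rule and a different $R$. For fixed $p\in(1,2]$, noise of level $\sigma\le\sqrt s/D$ therefore leaves the regret at $\widetilde O(\sqrt{sT})$ for every horizon. We do not claim that the noise term in Proposition 2.4 is optimal.

## 3 LOWER BOUNDS

**Theorem 3.1.** *Let $2\le p\le\infty$, $2\le s\le d$, $\sigma\ge0$ and $T\ge1$. Define*
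$$\rho_1=\min\{T,\ (1+\sigma)D\sqrt T,\ \Pi(\sigma^2D^2)\},\qquad \rho_2=\min\{T,\ s\sqrt T,\ \Pi(s)\}.$$
*Then $\mathrm{Reg}_T^*\ge c\max\{\rho_1,\rho_2\}/\sqrt{\log(2sT)}$. Against constant loss sequences, the minimax regret is at least $c\min\{T,\sigma D\sqrt T\}$.*

*Proof sketch of Theorem 3.1.* One known coordinate, the *decoy*, has a large mean and large fluctuations. The other relevant coordinates are hidden, and together they are worth about $\lambda$ per round. A learner with regret $O(\lambda T)$ can abandon the decoy in only an $O(\lambda)$ fraction of the rounds. Those rounds give information of order $T\lambda^{1+2/q}/(\sigma^2D^2)$ per candidate coordinate. In the remaining rounds the decoy masks the signal, and the information is of order $T\lambda^2/((1+\sigma^2)D^2)$ up to a logarithm. We take the largest $\lambda$ that keeps both quantities small. See Appendix C.

**Technical novelties.** The decoy comes from Shamir (2015) and Bubeck et al. (2018). With exact feedback it cannot conceal the support, because a probe can test for an exact zero. Noise gives probes a finite information rate. For $p>2$ we have $1+2/q>2$, so their contribution becomes negligible as $\lambda\to0$, however small $\sigma$ is. This explains the threshold at $p=2$.

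## 4 SPARSE STOCHASTIC LINEAR BANDITS ON $l_p$-BALLS

A constant $s$-sparse loss vector satisfies Assumption 1. Theorem 2.1(a) and the last part of Theorem 3.1 therefore give the following.

**Corollary 4.1.** *Let $2\le p\le\infty$ and $2\le s\le d$. For an $s$-sparse parameter in $\mathcal B_q$ and standard Gaussian noise, the minimax regret on $\mathcal B_p$ is*
$$\widetilde\Theta\big(\min\{T,\ s^{1-1/p}d^{1/p}\sqrt T\}\big).$$

This is the interpolation between $\sqrt{sdT}$ and $s\sqrt T$ that Jang et al. (2026) asked for. Our upper bounds use only the tail of the noise and its independence from the learner's randomization, so they also hold for independent subgaussian noise.

## 5 CONCLUSIONS

With exact feedback, a fixed support removes the polynomial dependence on $d$ on every $l_p$-ball with $p>1$. For $2<p<\infty$, this gain disappears at a noise level that decays polynomially with the horizon. Among the balls with $p\ge2$, only the Euclidean ball and the hypercube avoid the effect.

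Our bounds are not tight in their logarithmic factors. They also leave a gap when $p>2$, $\sigma<1$ and $T<s^{4/(2-q)}$. The algorithm needs to know $s$, unlike the hypercube algorithm of Jang et al. (2026). We have not determined the optimal dependence on the noise for $p<2$.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

J. Abernethy, C. Lee, and A. Tewari. Fighting bandits with a new kind of smoothness. *NeurIPS*, 2015.

S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.

A. Carpentier and R. Munos. Bandit theory meets compressed sensing for high dimensional stochastic linear bandit. *AISTATS*, 2012.

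Y. Dai, R. Wang, and S. Du. Variance-aware sparse linear bandits. *ICLR*, 2023.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

D. Ezer, A. Peled-Cohen, and Y. Mansour. Stochastic linear bandits with parameter noise. arXiv:2601.23164, 2026.

A. Jacobsen, D. Baudry, S. Ito, and N. Cesa-Bianchi. A perturbation approach to unconstrained linear bandits. arXiv:2603.28201, 2026.

K. Jang, N. P. Tran, and N. Cesa-Bianchi. Sparse linear bandits with fixed sparsity support: Adversarial and stochastic regimes. *AISTATS*, 2026.

T. Lattimore, K. Crammer, and C. Szepesvári. Linear multi-resource allocation with semi-bandit feedback. *NeurIPS*, 2015.

O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.

D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

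## A Related Works

**Adversarial linear bandits.** Without sparsity or noise, the regret on $\mathcal B_p$ is $\widetilde O(\sqrt{dT})$ for fixed $p\le2$, and $\widetilde\Theta(d\sqrt T)$ for $p>2$ at long horizons (Bubeck et al., 2012, 2018). Jacobsen et al. (2026) prove the Euclidean lower bound. Ezer et al. (2026) study i.i.d. loss vectors on $l_p$-balls.

The exponent $2/(2+q)$ in $\Pi$ appears in the lower bound of Bubeck et al. (2018) for *starved* bandits, where feedback is available only in pure exploration rounds. In our problem it arises without that restriction, and we attain it. The term $\rho_2$ in Theorem 3.1 essentially restates their lower bounds in dimension $s$. We include its proof because we need bounded losses.

**Sparse linear bandits.** Exploration by random signs followed by thresholding is used by Carpentier and Munos (2012) and Lattimore et al. (2015). Jang et al. (2026) combine it with mirror descent. Dai et al. (2023) obtain noise-dependent bounds for a constant parameter on the Euclidean ball. For changing losses with $\sigma\le1$, exponential weights on a net of sparse actions gives $\widetilde O(\sqrt{sdT})$ by the finite-action analysis of Bubeck et al. (2012). We know of no sharper published bound for that setting when $p<\infty$.

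**Techniques.** The function $N-R\log N$ and an exploration rate proportional to $1/N$ are adapted from the Euclidean algorithm of Bubeck et al. (2012). Playing the gradient of a smoothed benchmark follows Abernethy et al. (2015). Coordinate-wise sums of squares are familiar from AdaGrad (Duchi et al., 2011).

## B Proofs of the Upper Bounds

In Sections B.1–B.3 the noise is a fixed sequence in $[-\sigma,\sigma]$, and $1\le R\le T/4$.

### B.1 The reference run

Enlarge $S$ so that $|S|=s$. The *reference run* uses the same random variables as Algorithm 1, but never adds a coordinate outside $S$ to $S_t$. Unidentified coordinates have equal energies, so in this run
$$N_t=\Big(\sum_{i\in S}G_{t,i}^{q/2}\Big)^{1/q},\qquad \sum_{i\in S}c_{t,i}G_{t,i}=N_t,\qquad \|(z_{t,i})_{i\in S}\|_p=1. \tag{1}$$
The last identity uses $(q-1)p=q$. For $p=\infty$ it holds because $z_{t,i}=1$. All lemmas below concern the reference run.

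**Lemma B.1.** *For $i\in S$ we have $G_{t,i}\ge\hat L_{t,i}^2+Q_{t,i}$. Moreover $N_t\ge4R$, $R/T\le\gamma_t\le1/2$ and $A_t\in\mathcal B_p$, and*
$$\mathbb E_tA_t=(1-\gamma_t)u_t,\qquad \mathbb E_t\hat\ell_t=\ell_t .$$

*Proof.* We prove the first claim by induction. It holds at $t=1$. If $i\in S\setminus S_t$, then $\hat L_{t,i}^2\le\kappa Q_{t,i}$. By Cauchy–Schwarz,
$$\hat L_{t+1,i}^2\le\big(\sqrt{\kappa Q_{t,i}}+|\hat\ell_{t,i}|\big)^2\le(\kappa+1)Q_{t+1,i},$$
while $G_{t+1,i}=(\kappa+2)Q_{t+1,i}$. If $i\in S_t$, then $\hat L_i^2+Q_i$ increases by $2\hat L_i\hat\ell_i+2\hat\ell_i^2$, which is at most the increase of $G_i$.

It follows that $G_i\ge Q_0$, which gives the bounds on $N_t$ and $\gamma_t$. It also follows that $|u_i|\le z_i$, so $u\in\mathcal B_p$.

Probes and test steps are clearly feasible. In a dither step, the radii on $S_t$ have $l_p$-norm at most $\beta+\gamma/2$. Under Dither this equals $1-\gamma/2$, and $(1-\gamma/2)^p+db^p\le1$; for $p=\infty$ every radius is at most one. Under Hybrid we have $\pi\le\gamma/2$, so $\beta\le1-\gamma/2$.

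The formula for $\mathbb E_tA_t$ follows from the definitions. Within each kind of step the coordinates of $A$ are independent, so $\mathbb E[y(A_i-\mathbb EA_i)]=\ell_i\operatorname{Var}(A_i)$. This gives unbiasedness. ∎

**Lemma B.2.** *For all $t$ and $i$ we have $\hat\ell_{t,i}^2\le Q_0$. Consequently $\sum_t\hat\ell_{t,i}^2/Q_{t,i}\le K$.*

*Proof.* We check that $|\hat\ell_i|\le4Rs^{-1/q}$ in each case, using $1/\gamma\le T/R$.

- For $i\in S_t$ in a dither step, $r_i-|x_i|\ge\gamma s^{-1/p}/2$ and $\pi\le1/4$. Hence
$$|\hat\ell_i|\le\frac{1+\sigma}{(1-\pi)(r_i-|x_i|)}\le\frac{8(1+\sigma)s^{1/p}T}{3R}.$$
This suffices because $R^2\ge(1+\sigma)sT$ under Dither and Hybrid.
- For $i\notin S_t$ under Dither, $|\hat\ell_i|\le(1+\sigma)(2dT/R)^{1/p}\le(1+\sigma)d^{1/p}\sqrt{2T}=\sqrt2Rs^{-1/q}$.
- In a probe or a test step, $|Y|\le\|\ell_t\|_1+\sigma d^{1/p}\le s^{1/p}+\sigma d^{1/p}$. Under Hybrid this is at most $2s^{1/p}$. Then $|\hat\ell_i|\le8s^{1/p}T/R$, and $R^2\ge2sT$ suffices.
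- Under Probe we need $4R^2\ge(s+\sigma D)T$. Put $v=s^{2/q}+\sigma^2D^2$. Since $R=\Pi(v)\le T$ and $q/(2+q)\le1/2$, we have $R^2\ge vT$. Also $s+\sigma D\le3v/2$.

Finally, $a\le2\log(1+a)$ on $[0,1]$. The sum is therefore at most $2\log(Q_{T+1,i}/Q_0)\le2\log(1+T)\le K$. ∎

**Lemma B.3.** *The actual run and the reference run coincide with probability at least $1-1/T$.*

*Proof.* We use the scalar case of Theorem 1 of Abbasi-Yadkori et al. (2011). Let $Z_t$ be predictable, let $\varepsilon_t$ be conditionally uniform signs, and let $V_t=V_0+\sum_{j\le t}Z_j^2$ with $V_0>0$. Then with probability at least $1-\delta$,
$$\Big(\sum_{j\le t}\varepsilon_jZ_j\Big)^2\le2V_t\log\big(\sqrt{V_t/V_0}\,/\delta\big)\quad\text{for all }t .$$

For $i\notin S$, the feedback $y_t$ does not depend on $A_{t,i}$. Thus $\hat\ell_{t,i}$ is a uniform sign times a variable independent of that sign. This variable becomes predictable if we reveal the sign last in each round. The same holds for the increment $\chi_iY^2$ of $M_i$.

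In both cases $V_T/V_0\le1+T$, by Lemma B.2 and by $Y^4\le U_0$. Take $\delta=1/(2dT)$ and a union bound over at most $2d$ statistics. With probability at least $1-1/T$, no coordinate outside $S$ crosses a threshold, and the two runs agree. ∎

### B.2 The potential argument

Let $W_t=\sum_{i\in S}c_{t,i}\hat\ell_{t,i}^2$.

**Lemma B.4.** *The regret of the reference run is at most*
$$R\,(1+4\sqrt K+\log T)+K\,\mathbb E\sum_tW_t .$$

*Proof.* For $1\le q\le2$, the quantity $N$ in (1) is a concave function of $(G_i)_{i\in S}$, with partial derivatives $c_i/2$. Put $a=-\langle u_t,\hat\ell_t\rangle$. Then
$$N_{t+1}\le N_t+h,\qquad h=a+\tfrac K2W_t. \tag{2}$$
By Cauchy–Schwarz, Lemma B.1 and (1), we have $a^2\le N_tW_t$. With $w=a/N_t$, this gives $h/N_t\ge w+w^2$.

For every real $w$, $\log(1+w+w^2)\ge w-w^2$. For $w\ge-1/2$ this follows from $\log(1+w)\ge w-w^2$. For $w<-1/2$ the left side is at least $\log(3/4)>-1/2$.

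The function $\psi(N)=N-R\log N$ is convex, and it is increasing on $[R,\infty)$. Hence
$$\psi(N_{t+1})-\psi(N_t)\le h-R(w-w^2)\le\Big(1-\frac R{N_t}\Big)a+KW_t .$$
Lemma B.1 and $|\langle\ell_t,u_t\rangle|\le1$ give
$$\mathbb E_t\langle\ell_t,A_t\rangle\le-\Big(1-\frac R{N_t}\Big)\mathbb E_ta+\frac RT .$$
Summing over $t$, we obtain
$$\mathbb E\sum_t\langle\ell_t,A_t\rangle\le R+\psi(N_1)-\mathbb E\psi(N_{T+1})+K\,\mathbb E\sum_tW_t .$$

We have $\psi(N_1)\le N_1=4R\sqrt K$. Let $L=\sum_t\ell_t$, so that the best action has total loss $-\|L\|_q$. By Lemma B.1 and Jensen's inequality,
$$\mathbb EN_{T+1}\ge\mathbb E\|(\hat L_{T+1,i})_{i\in S}\|_q\ge\|L\|_q .$$
Both $\|L\|_q$ and $4R$ are at most $T$. Therefore
$$\mathbb E\psi(N_{T+1})\ge\psi(\max\{\|L\|_q,4R\})\ge\|L\|_q-R\log T. \qquad ∎$$

### B.3 The variance terms

**Lemma B.5.** *Fix $i\in S$.*

*(a) Let $\mathcal T$ be a random set of rounds with $\mathbb E\sum_{t\in\mathcal T}\gamma_t^{2/p}\hat\ell_{t,i}^2\le BR^2s^{-2/q}$. Then*
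$$\mathbb E\sum_{t\in\mathcal T}c_{t,i}\hat\ell_{t,i}^2\le\max\{B,K\}\,R/s .$$

*(b) Under Dither and Hybrid, $\ \mathbb E\sum_{t:\,i\in S_t}c_{t,i}\hat\ell_{t,i}^2\le(1+\sigma)\sqrt{6KT}$.*

*Proof.* (a) We have $1/N\le\gamma/R$, $G_i\ge Q_i$ and $q-1=q/p$. Hence
$$c_i\hat\ell_i^2\le R^{1-q}\big(\gamma^{2/p}\hat\ell_i^2\big)^{q/2}\big(\hat\ell_i^2/Q_i\big)^{1-q/2}.$$
By Hölder's inequality and Lemma B.2, the expected sum is at most
$$R^{1-q}(BR^2s^{-2/q})^{q/2}K^{1-q/2}=B^{q/2}K^{1-q/2}R/s .$$

(b) Since $\beta\ge1/2$, Lemma B.1 gives
$$r_i^2-x_i^2\ge\beta^2(z_i^2-u_i^2)=\beta^2c_i^2(G_i-\hat L_i^2)\ge c_i^2Q_i/4 .$$
Also $\mathbb E_t\hat\ell_i^2\le(1+\sigma)^2/((1-\pi)(r_i^2-x_i^2))$. Thus $\mathbb E_t[c_i^2Q_i\hat\ell_i^2]\le6(1+\sigma)^2$. Now write
$$c_i\hat\ell_i^2=\big(c_i\sqrt{Q_i}\,|\hat\ell_i|\big)\big(|\hat\ell_i|/\sqrt{Q_i}\big)$$
and apply Cauchy–Schwarz and Lemma B.2. ∎

**Lemma B.6.** *Under Hybrid, the quantity $H=\mathbb E\sum_t\sum_{j\notin S_t}\ell_{t,j}^2$ satisfies*
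$$H\le\sigma^2d^{2/p}T+128Ks^{2+2/p}\,T/R .$$

*Proof.* We may assume that $H>\sigma^2d^{2/p}T$. Conditionally on a test step in round $t$,
$$\mathbb E[\chi_jY^2]=\tfrac12\ell_{t,j}^2\quad(j\notin S_t),\qquad \mathbb EY^2\le\tfrac12\sum_{j\notin S_t}\ell_{t,j}^2+\sigma^2d^{2/p}.$$
Let $M_j$ and $U$ denote the final values of the counters. The first identity gives $\sum_{j\in S}\mathbb EM_j=\alpha H/2$. The second, together with $Y^2\le4s^{2/p}$, gives
$$\mathbb EU\le16s^{4/p}+6s^{2/p}\alpha H .$$

For $j\in S$, the counter $M_j$ did not exceed its threshold before its last update. As in Lemma B.1, this implies $M_j^2\le(\kappa+1)U$. Hence $\alpha H/2\le s\sqrt{K\,\mathbb EU}$.

With $X=\alpha Hs^{-2/p}$, these bounds give $X^2\le s^2K(64+24X)$. Therefore $X\le32s^2K$. Substituting $\alpha=R/(4T)$ completes the proof. ∎

**Proof of Theorem 2.3.** Since $(2+q)/q=3-2/p$,
$$R\ge\Pi(v)\quad\Longrightarrow\quad vT\,(T/R)^{1-2/p}\le R^2. \tag{3}$$
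We verify the hypothesis of Lemma B.5(a) for each rule.

*Dither.* Take $\mathcal T=\{t:i\notin S_t\}$. In these rounds $\gamma^{2/p}\hat\ell_i^2\le(1+\sigma)^2(2d)^{2/p}$, so $B=2$ works.

*Probe.* Take $\mathcal T=[T]$. Since $\|\ell_t\|_2\le\|\ell_t\|_q\le1$,
$$\mathbb E_t[\gamma^{2/p}\hat\ell_i^2]\le(T/R)^{1-2/p}(1+\sigma^2d^{2/p}).$$
By (3), $B=1$ works.

*Hybrid.* Take $\mathcal T=\{t:i\notin S_t\}$. By Lemma B.6,
$$\begin{aligned}s^{2/q}\,\mathbb E\sum_{t\in\mathcal T}\gamma_t^{2/p}\hat\ell_{t,i}^2&\le4s^{2/q}(T/R)^{1-2/p}\big(H+\sigma^2d^{2/p}T\big)\\&\le8\sigma^2D^2T(T/R)^{1-2/p}+512Ks^4(T/R)^{2/q}.\end{aligned}$$
The first term is at most $8R^2$ by (3). Since $1\le T/R\le R/s^2$ and $2/q\le2$, the second is at most $512KR^2$. Thus $B=520K$ works.

Under Dither and Hybrid, Lemma B.5(b) covers the remaining rounds, and $(1+\sigma)s\sqrt T\le R$. Summing over $i\in S$ gives $\mathbb E\sum_tW_t\le CKR$ for every rule. By Lemma B.4, the reference run has regret at most $CK^2R$. By Lemma B.3, the actual regret is larger by at most $2$. ∎

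### B.4 Proof of Theorem 2.1(a)

First consider bounded noise. Use the available rule with the smallest $R$, and play $0$ throughout if that $R$ exceeds $T/4$. The regret is then at most $C\min\{T,R\}\log^2(2dT)$.

We claim that $\min\{T,R\}\le2\rho$. Dither supplies the second term in the definition of $\rho$. The third term is supplied, within a factor of two, as follows.

- If $p=2$, Probe has $R\le\sqrt{sT}+\Pi(\sigma^2D^2)$.
- If $p>2$ and $\sigma d^{1/p}>1$, then $s^{2/q}<\sigma^2D^2$, so Probe has $R\le2\Pi(\sigma^2D^2)$.
- If $p>2$ and $\sigma d^{1/p}\le1$, Hybrid is available.

For Gaussian noise, run the algorithm with $\bar\sigma=\sigma\sqrt{2\log(2T^2)}$ in place of $\sigma$, and condition on the noise sequence. This sequence leaves $[-\bar\sigma,\bar\sigma]$ with probability at most $1/T$, which adds at most $2$ to the regret. Replacing $\sigma$ by $\bar\sigma$ multiplies $\rho$ by at most $\sqrt{2\log(2T^2)}$. Each round consists of a constant number of passes over the coordinates. ∎

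### B.5 Proof of Proposition 2.4

Now $q>2$. First consider bounded noise. Put $v=s+\sigma^2D^2$ and use Probe with $R=\sqrt{2qKvT}$, playing $0$ if $R>T/4$. Since $s+\sigma D\le3v/2$,
$$|\hat\ell_i|\le(s^{1/p}+\sigma d^{1/p})\,T/R\le\sqrt{Q_0}/(4qK).$$
The conclusions of Lemmas B.1–B.3 therefore still hold.

We need a replacement for (2). For $i\in S$, the relative change $\phi_i=G_{t+1,i}/G_{t,i}-1$ satisfies $|\phi_i|\le3|\hat\ell_i|/\sqrt{G_i}\le1/q$. Hence
$$(1+\phi_i)^{q/2}\le e^{q\phi_i/2}\le1+q\phi_i/2+q^2\phi_i^2/4 .$$
Concavity of $x\mapsto x^{1/q}$ now gives (2) with $h=a+(K/2+9q/4)W_t$. The proof of Lemma B.4 then applies with $K+3q$ as the coefficient of $\mathbb E\sum_tW_t$.

By Hölder's inequality, $\sum_{i\in S}c_i\le s^{2/q}/N$ and $\|\ell_t\|_2^2\le s^{1-2/q}$. Thus $\mathbb E_tW_t\le v/(\gamma N)\le v/R$. The regret is at most $CKR+(K+3q)vT/R$, which is $O(KR)$. Gaussian noise is handled as in Section B.4. ∎

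## C Proofs of the Lower Bounds

### C.1 A Gaussian construction

Let $n=s-1$. Label one coordinate $0$, and choose $n$ disjoint blocks of $m$ other coordinates. Put $d'=nm\le d-1$ and $D'=n^{1/q}(d')^{1/p}$. For an action $x$, let $x'$ be its restriction to the blocks.

Fix $\mu=1/4$, $\lambda\in(0,1]$ and $\Delta=\mu(\lambda/n)^{1/q}$. Draw a vector $\vartheta$ independently across blocks. In each block it is zero with probability $1/2$, and otherwise uniform over the $2m$ vectors $\pm\Delta e_i$. Set $\theta=-(\mu e_0+\vartheta)$, so that $\|\theta\|_q\le1/2$. The losses are
$$\ell_t=\theta+\omega\zeta_{t,0}e_0+\omega'\sum_{i\text{ in a block}}\zeta_{t,i}e_i, \tag{4}$$
where the $\zeta_{t,i}$ are independent standard Gaussians. We truncate them in Section C.2.

Given $\theta$, the feedback for action $x$ is Gaussian with mean $\langle\theta,x\rangle$ and variance
$$V(x)=\sigma^2+\omega^2x_0^2+\omega'^2\|x'\|_2^2 .$$
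We use the convention $0/0=0$, and define $\bar R=\mathbb E\sum_t(\langle\theta,A_t\rangle+\|\theta\|_q)$.

**Lemma C.1.** *Suppose that $\sigma^2+\omega^2>0$, and that $v>0$ satisfies $\|x'\|_2^2\le V(x)\,n^{2/q}d'/v$ for all $x\in\mathcal B_p$. For a small enough absolute constant $c_1$, put*
$$\lambda=\frac{c_1}T\min\Big\{T,\ \sqrt{\sigma^2+\omega^2}\,D'\sqrt T,\ \Pi(v)\Big\}.$$
*Then every learner has $\bar R\ge\lambda T/48$.*

*Proof.* Let $\delta_t=1-A_{t,0}$, $\ \bar\delta=\frac1T\mathbb E\sum_t\delta_t\ $ and $\ \Gamma=\mathbb E\sum_t\langle\vartheta,A_t'\rangle$.

**Step 1: decomposition.** If $k$ blocks are nonzero, then
$$\|\theta\|_q=\mu(1+\lambda k/n)^{1/q}\ge\mu\big(1+\lambda k/(3n)\big).$$
Since $\mathbb Ek=n/2$,
$$\bar R\ge\mu T(\lambda/6+\bar\delta)-\Gamma. \tag{5}$$
For finite $p$ we have $\|A_t'\|_p^p\le1-|A_{t,0}|^p\le p\delta_t$. Hence
$$\|A_t'\|_p\le\tfrac32\delta_t^{1/p}, \tag{6}$$
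which also holds for $p=\infty$ with $\delta_t^0=1$.

Since $\|\vartheta\|_q\le\mu\lambda^{1/q}$, Hölder's and Jensen's inequalities give $\Gamma\le\frac32\mu T\lambda^{1/q}\bar\delta^{1/p}$. If $\bar\delta\ge9\lambda$, this is at most $\mu T\bar\delta/2$, and (5) proves the lemma. From now on, assume that $\bar\delta<9\lambda$.

**Step 2: information.** Let $I_i=\mathbb E\sum_tA_{t,i}^2/V(A_t)$, and let $I$ be the sum of $I_i$ over all block coordinates.

In rounds with $\delta_t\le1/2$ we have $V(A_t)\ge(\sigma^2+\omega^2)/4$. For these rounds we use $\|x'\|_2^2\le(d')^{1-2/p}\|x'\|_p^2$, then (6), then Jensen's inequality. The expected number of other rounds is at most $2T\bar\delta$, and for them we use the hypothesis on $v$. This gives
$$I\le T\left[\frac{81\,(d')^{1-2/p}\lambda^{2/p}}{\sigma^2+\omega^2}+\frac{18\lambda\,n^{2/q}d'}v\right].$$
Put $\eta=\Delta\sqrt{I/d'}$. By the choice of $\lambda$,
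$$\eta^2\le\mu^2T\left[\frac{81\lambda^2}{(\sigma^2+\omega^2)D'^2}+\frac{18\lambda^{1+2/q}}v\right]\le7c_1^2 .$$
Choose $c_1$ so that $\eta\le54^{-2}$.

**Step 3: correlation.** Let $\bar\vartheta$ be the conditional mean of $\vartheta$ given all actions and observations. Let $P_{i,\pm}$ be the law of this transcript given $\vartheta_i=\pm\Delta$. Let $P_{i,0}$ be its law given that the block containing $i$ is zero.

That last event has probability $1/2$. Convexity of relative entropy over the other blocks, followed by the chain rule, gives
$$\mathrm{KL}(P_{i,0},P_{i,\pm})\le\frac{\Delta^2}2\,\mathbb E_{P_{i,0}}\sum_t\frac{A_{t,i}^2}{V(A_t)}\le\Delta^2I_i .$$
By Pinsker's inequality and the triangle inequality,
$$\mathbb E|\bar\vartheta_i|=\frac\Delta{2m}\mathrm{TV}(P_{i,+},P_{i,-})\le\frac{\Delta^2}{2m}\sqrt{2I_i}.$$
Summing with Cauchy–Schwarz gives $\mathbb E\|\bar\vartheta\|_1\le n\Delta\eta$. Since $|\bar\vartheta_i|\le\Delta$, it follows that
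$$\mathbb E\|\bar\vartheta\|_q^q\le n\Delta^q\eta=\mu^q\lambda\eta .$$

We have $\Gamma=\mathbb E\sum_t\langle\bar\vartheta,A'_t\rangle$. Hölder's inequality and (6) therefore yield
$$\Gamma\le\tfrac32\mu T(\lambda\eta)^{1/q}(9\lambda)^{1/p}\le\tfrac92\mu T\lambda\sqrt\eta\le\mu T\lambda/12 .$$
By (5), $\bar R\ge\mu T\lambda/12=\lambda T/48$. ∎

### C.2 Proof of Theorem 3.1

Let $\omega=c_0/\sqrt{\log(2sT)}$, where $c_0$ is a small absolute constant. We apply Lemma C.1 to two instances.

*Unknown support.* Suppose that $\sigma>0$, since otherwise $\rho_1=0$. Take $m=\lfloor(d-1)/n\rfloor$ and $\omega'=0$. Then $D'\ge D/4$. Since $\|x'\|_2^2\le(d')^{1-2/p}$ and $V(x)\ge\sigma^2$, we may take $v=\sigma^2D'^2$. The lemma gives $\bar R\ge c_2\omega\rho_1$.

*Known support.* Take $m=1$ and $\omega'=\omega n^{-1/q}$. Then $d'=D'=n$, and we may take $v=\omega^2n$. Since $\Pi(\omega^2n)\ge\omega\Pi(s)/2$, the lemma gives $\bar R\ge c_2\omega\rho_2$.

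Here $c_2$ is an absolute constant that does not depend on $c_0$. Both instances satisfy Assumption 1.

To obtain bounded losses, replace $\zeta_{t,i}$ in (4) by zero whenever $|\zeta_{t,i}|>1/(4\omega)$. Then $\|\ell_t\|_q\le\frac12+\frac14+\frac14=1$. The truncated fluctuations are centered and independent of $(\theta,A_t)$. Comparing with the action that minimizes $\langle\theta,\cdot\rangle$, we see that the average regret is at least the value of $\bar R$ in the truncated game.

At most $sT$ of the variables $\zeta_{t,i}$ have a nonzero coefficient in (4). The two games therefore differ with probability at most $2sTe^{-1/(32\omega^2)}$. The sum defining $\bar R$ lies in $[0,T]$. For $c_0^2\le1/128$, truncation thus changes $\bar R$ by at most
$$2sT^2e^{-1/(32\omega^2)}\le e^{-1/(64\omega^2)}\le64\omega^2 .$$
Hence
$$\mathrm{Reg}^*_T\ge c_2\omega\max\{\rho_1,\rho_2\}-64\omega^2 .$$
Since $\rho_2\ge1$, the last term is absorbed when $c_0\le c_2/128$. This proves the first claim.

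For constant losses and $\sigma>0$, use the first instance with $\omega=0$. No truncation is needed. The second claim follows from Lemma C.1 and the inequality $\Pi(v)\ge\min\{T,\sqrt{vT}\}$. ∎

### C.3 Proof of Theorem 2.1(b)

If $\sigma\ge1$, then $\rho_1\ge\min\{T,\sigma D\sqrt T\}\ge\rho/2$.

In the other two cases, $\Pi(s)\ge a_p\sqrt T$. This is an equality for $p=2$, and for $p>2$ it is equivalent to $T\ge s^{4/(2-q)}$. Therefore $\rho_2\ge\min\{T,a_p\sqrt T\}$, and so $\rho\le\rho_1+\rho_2$.

In every case $\max\{\rho_1,\rho_2\}\ge\rho/2$, and Theorem 3.1 completes the proof. ∎
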